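# Counterfactual Generation from Relative Sparsity: Identifiability Guarantees for Factorized β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual generation changes the style of a sentence and keeps its content, so the two must first be separated. Yan et al. (2023) proposed to separate them by relative sparsity: style influences fewer words than content does. Their guarantee needs a smooth invertible generator, fixed influence supports, known dimensions and an exact fit. We prove guarantees without these requirements for noisy sequences over a finite vocabulary.

Suppose that, given a discrete content, a sentence is produced from independent exogenous variables that each influence at most $k$ tokens, at positions that may depend on the content. Suppose also that the token marginals move by a total squared Hellinger distance of at least $D$ per changed content coordinate. For a fixed content alphabet and large $D/k$, every global optimum of the β-VAE with a factorized decoder and $\beta=2k$ recovers the content with error $O(e^{-D/k})$ per coordinate. Its information about style is also exponentially small. No estimator has a better worst-case exponent, even if it is given the generator. The bounds degrade linearly with the optimization error.

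We also treat noiselessly readable content, regular continuous content, and edits of binary attributes with disjoint supports. Finally, for an arbitrary distribution of sentences, we bound the disagreement between two near-optimal β-VAEs by the fall of the KL term over a range of β.

## 1 Introduction

To rewrite a negative review as a positive one, a model must know which variations of a sentence are style and which are content. Pairs of sentences with a common content would reveal this, but they are rarely available. Statistical independence is no substitute, because the words and the likelihood of a style depend on the topic and the domain.

Yan et al. (2023) proposed another criterion: each content variable influences more of the sentence than each style variable. They proved that, under a further condition involving the estimated model, minimizing the support of the style Jacobian then identifies the content.

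Text does not meet the assumptions of that theorem. Tokens are discrete and randomly sampled. The position of a sentiment word moves with the content, so the union of its positions can be the whole sentence. Latent dimensions are unknown, and no model fits exactly. We ask whether relative sparsity still identifies content in this situation, how accurately, and by which objective.

An existing objective suffices. A β-VAE pays β for each nat in its code. If its decoder is factorized, it is rewarded separately at every token that this nat helps to predict. A nat of sparse style earns at most $k$, while a nat of dense content earns more. A value of β between the two should therefore separate them.

Our contributions concern near-global optima of this objective. In the first three, each exogenous variable influences at most $k$ tokens.

1. **Discrete content.** If content has Hellinger separation $D$ per coordinate and $D/k$ is large, the error at $\beta=2k$ decays as $e^{-D/k}$, and this exponent is optimal in the worst case (Theorem 1). If each content coordinate can be read from each of $D$ tokens, every optimum with $k<\beta<D$ recovers the content exactly (Theorem 2).
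2. **Continuous content.** Under two-sided regularity of the token marginals, both the content error and the style leakage are small when $k\ll\beta\ll D$ (Theorem 3).
3. **Style.** For well-separated binary attributes with disjoint supports, a two-level objective identifies the attributes and their flips, up to a content-dependent naming (Theorem 4).
4. **No generative assumption.** For any distribution of sentences, a flat KL term across a range of β of logarithmic ratio forces all near-optimal codes to carry nearly the same information (Theorem 5).

## 2 Related work

**Content–style identification.** Earlier guarantees use paired views (von Kügelgen et al., 2021) or variation across domains (Kong et al., 2022). Timilsina et al. (2026) allow dependence and dense Jacobians, using several domains, a smooth bijective generator and an orthogonality condition. The sparsity results of Zheng et al. (2022, 2026) and Matthes et al. (2025) concern smooth generators and exact fits.

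With noise, Li et al. (2026) treat small operator perturbations of conditional independence among three blocks. Zhang, Wang and Gu (2026) treat discrete latent variables with a fixed measurement graph. Cui and Xu (2026) prove approximate identifiability for binary responses with a linear index. Our content theorems use one domain and allow a different, unknown dependence structure for every content.

**Theory of β-VAEs.** The objective is due to Higgins et al. (2017), and Alemi et al. (2018) developed its rate–distortion reading. Burgess et al. (2018) argued informally that factors enter the code in order of their value for reconstruction. Locatello et al. (2019) showed that disentanglement needs an inductive bias. Later analyses study the decoder Jacobians favored by diagonal posteriors (Reizinger et al., 2022; Allen, 2024) or linear Gaussian models (Vu et al., 2026). We know of no earlier nonparametric guarantee that the objective separates content from dependent sparse style.

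**Common information and compression.** Content and style here play the roles of the pervasive and idiosyncratic factors of Chamberlain and Rothschild (1983). The objective is related to the common information of Wyner (1975) and to correlation explanation (Ver Steeg and Galstyan, 2014). Wentworth and Lorell (2025) prove robust uniqueness of a latent variable that makes the observables independent and is readable from each of them. This is the closest precedent of Theorem 2, and corresponds to $k=1$ with content readable everywhere. Denoising by lossy compression goes back to Natarajan (1995).

Our proofs use several known tools:

- Shearer's inequality (Chung et al., 1986) and its relative-entropy form (Finner, 1992; Gavinsky et al., 2015).
- Control of Hellinger distance by tempered likelihoods (Barron and Cover, 1991; T. Zhang, 2006).
- Conditionally independent copies of a variable, as in Zhang and Yeung (1998).

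## 3 Sparse Style and Counterfactual Generation

**Data-generating process.** A sentence is $X=(X_1,\dots,X_n)\in\mathcal W^n$, where the vocabulary $\mathcal W$ is finite. As in Yan et al., the domain $u$ influences the content $C$, and both influence the style $S$. We allow the last step to be random:

$$C\sim p(c\mid u),\qquad S\sim p(s\mid C,u),\qquad X\sim p(x\mid C,S).$$

**Dependence and domains.** Every result holds within a single domain, so we fix $u$ and assume nothing about how domains differ. We collect the randomness of style and of token sampling in $\tilde S=(\tilde S_1,\dots,\tilde S_M)$. These variables are independent of each other and of $C$, and

$$X=G(C,\tilde S)$$

for a measurable map $G$. The dependence of style on content is part of $G$, which need not be invertible. Redrawing $\tilde S$ gives a counterfactual sentence with law $P(X\mid C)$.

**The learner.** A VAE consists of an encoder that draws a code $Z$ from $\mathrm{enc}(\cdot\mid X)$, a prior $\pi$, and a factorized decoder with token laws $\hat\theta_i(z)$. Codes may lie in any standard Borel space. The loss is

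$$\mathcal L_\beta=F+\beta R,\qquad F=-\sum_i\mathbb E\log\hat\theta_i(X_i\mid Z),\qquad R=\mathbb E\,\mathrm{KL}\big(\mathrm{enc}(\cdot\mid X)\,\|\,\pi\big).$$

We call $R$ the rate. For any variable $Y$ jointly distributed with $X$, put

$$L_\beta(Y)=\sum_iH(X_i\mid Y)+\beta I(X;Y).$$

This is the loss of the VAE with encoder $P(Y\mid X)$, prior $P(Y)$ and decoder $P(X_i\mid Y)$. Let $L_\beta^*$ be the infimum of the loss over all VAEs. A VAE is **ε-optimal** if $\mathcal L_\beta\le L_\beta^*+\beta\varepsilon$.

The factorization matters. If the decoder can represent $P(X)$ on its own, the empty code is optimal for every $\beta\ge1$.

## 4 Identifiability of Content and Style

Logarithms are natural, $d_H$ is Hamming distance, and $\Phi$ is the standard normal distribution function. The squared Hellinger distance is

$$\rho(p,p')=1-\sum_w\sqrt{p(w)p'(w)}=\tfrac12\big\|\sqrt p-\sqrt{p'}\big\|^2 .$$

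We write $\theta_i(c)$ for the law of $X_i$ given $C=c$. Style leakage is measured by $I(\tilde S;Z\mid C)$, which equals $I(X;Z\mid C)$.

### 4.1 Relative Sparsity for Content Identification

**Assumption 1 (Sparse style).** For every $c$ there are sets $A_1(c),\dots,A_n(c)\subseteq[M]$ such that $G_i(c,\tilde s)$ depends only on the coordinates of $\tilde s$ in $A_i(c)$. Each index lies in at most $k$ of these sets, where $k\ge1$ is an integer.

**Assumption 2 (Dense content).** The content lies in $[q]^d$ with $q\ge2$. For all $c,c'$ in its support,

$$\sum_i\rho\big(\theta_i(c),\theta_i(c')\big)\ge D\,d_H(c,c').$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\beta\ge2k$, and suppose that $\tau:=2D/\beta\ge4\log q+8$. Put $\delta_0=dq\,e^{3-\tau}$.*

*(i) The true content is nearly optimal: $L_\beta(C)\le L_\beta^*+\beta\delta_0$.*

*(ii) For every ε-optimal VAE there is a map $\psi$ such that, with $\delta=\delta_0+\varepsilon$,*

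$$\mathbb E\,d_H\big(\psi(Z),C\big)\le\delta,\qquad H(C\mid Z)\le\tau\delta/2,\qquad I(\tilde S;Z\mid C)\le\tau\delta .$$

*(iii) Let $k,d,q$ and $D>0$ be given, and let $p<\Phi(-\sqrt{2D/k})$. For some $n$, there is a model satisfying both assumptions in which every estimator of $C$ from $X$ makes at least $pd$ errors in expectation.*

**Corollary 1.** *Let two models satisfy Assumptions 1 and 2 with the same $k,D,q$, where $D/k\ge4\log q+8$, and with content dimensions $d$ and $d'$. Suppose they give the same law of $X$, and draw their contents independently given $X$. Then each content is a function of the other, up to at most $(d+d')q\,e^{3-D/k}$ errors in expectation.*

When content can be read without noise, any strict gap between the two influences suffices.

**Theorem 2.** *Let Assumption 1 hold, and let $C\in[q]^d$. Suppose that each coordinate of $C$ is a function of $X_i$ for each of at least $D$ positions $i$. If $k<\beta<D$, then every ε-optimal VAE satisfies*

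$$(D-\beta)\,H(C\mid Z)+(\beta-k)\,I(\tilde S;Z\mid C)\le\beta\varepsilon ,$$

*and $Z=C$ is optimal. If $D=k$, the content need not be identifiable.*

Appendices A.2 and A.3 contain the proofs.

**Interpretation.** At $\beta=2k$ and $\varepsilon=0$, the error per coordinate is at most $qe^{3-D/k}$, whatever $n$ and $d$ are. The lower bound has order $e^{-D/k}/\sqrt{D/k}$. The ratio of the two influences is therefore the exact worst-case error exponent, and not knowing the generator costs nothing in that exponent. The bounds on $Z$ in both theorems use only $\mathcal L_\beta\le L_\beta(C)+\beta\varepsilon$, so it suffices to match the loss of the true content.

**Discussion on assumptions.** Assumption 1 limits how many tokens a variable touches and places no limit on how strongly it changes them. If the entire style touches at most $k$ positions, its conditional law is arbitrary, since one exogenous variable can generate all of it. Independent token noise adds variables that touch one position each.

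Assumption 2 permits any dependence among content coordinates, and each token may carry very little evidence. It does require content to appear redundantly in the single-token marginals. If two contents differ in every coordinate, it forces $n\ge Dd$.

**Contrast with prior work.** For readable tokens, the condition $D>k$ in Theorem 2 is the counterpart of Assumption 1(iii) of Yan et al. Their estimator minimizes a Jacobian support subject to an exact fit with given dimensions. Here the supports and dimensions are never estimated, and the only structural input is β. The two settings differ, so their theorem for smooth generators is not a special case of ours.

### 4.2 Regular Influences for Continuous Content

**Assumption 3 (Regular content).** The content lies in $\mathbb R^d$. For some $D>0$ and $\kappa\ge1$, and all $c,c'$ in its support,

$$\sum_i\rho\big(\theta_i(c),\theta_i(c')\big)\ge D\|c-c'\|^2,\qquad \sum_i\chi^2\big(\theta_i(c)\,\|\,\theta_i(c')\big)\le\kappa D\|c-c'\|^2 .$$

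**Theorem 3.** *Let Assumptions 1 and 3 hold, let $\beta\ge4k$, and put $y_0=1+\log\kappa+\varepsilon/d$. Every ε-optimal VAE satisfies*

$$\frac1d\,\mathbb E\big\|C-\mathbb E[C\mid Z]\big\|^2\le y_0\frac\beta D,\qquad I(\tilde S;Z\mid C)\le16\kappa y_0d\,\frac k\beta+2\varepsilon .$$

Appendix A.4 contains the proof.

**Interpretation.** The weight β trades content resolution against style leakage. Fix $d$ and $\kappa$, let $D\ge16k$, and take $\beta=\sqrt{kD}$. Both errors of a global optimum are then $O(\sqrt{k/D})$.

**Discussion on assumptions.** The parameter $\kappa$ is a condition number for the map from content to token marginals. The first inequality makes the support of $C$ bounded. The law of $C$ is otherwise arbitrary.

### 4.3 Disjoint Influences for Style Identification

A style attribute is sparse compared with content, but dense compared with token noise. The argument can therefore be applied a second time. Write $s^{\oplus j}$ for $s$ with coordinate $j$ flipped.

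**Assumption 4 (Disjoint attributes).**

1. The style lies in $\{0,1\}^m$. Given $C$, its coordinates are independent, and $P(S_j=1\mid C)\in[a,1-a]$ for some $a>0$.
2. Given $(C,S)$, the tokens are independent with laws $\phi_i(C,S)$.
3. For every $c$ there are disjoint position sets $P_1(c),\dots,P_m(c)$ of size at most $k$. If $i\in P_j(c)$, then $\phi_i(c,s)$ depends on $s$ only through $s_j$. The other positions do not depend on $s$.
4. For some $D_s\ge11$ and all $c,s,j$, we have $\sum_{i\in P_j(c)}\rho\big(\phi_i(c,s),\phi_i(c,s^{\oplus j})\big)\ge D_s$.

The encoder now outputs a content code $Z$ and a style code $V\in\{0,1\}^m$. One VAE uses the code $Z$ with weight β. A second uses $(Z,V)$ with weight 2. In its decoder, the token law $\hat\phi_i(z,v)$ depends on $v$ only through one coordinate $r(i,z)$, and the routing $r$ is learned. The objective is

$$\mathcal J=\frac1\beta\,\mathcal L_\beta(Z)+\frac12\,\mathcal L_2(Z,V).$$

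We write $\phi$ and $\hat\phi$ for the products of the token laws.

**Theorem 4.** *Let Assumptions 2 and 4 hold, with $\beta\ge2k$ and $\tau=2D/\beta\ge12\log q+18$. Suppose that $\mathcal J\le\inf\mathcal J+\varepsilon$, and put*

$$\delta=\varepsilon+3dq\,e^{1-\tau/3}+2m\,e^{3-D_s}.$$

*Then $H(C\mid Z)\le\delta$ and $I(X;Z\mid C)\le6\delta$. There is a map $\Pi$, depending on $(C,Z)$, that permutes coordinates and flips some of them, such that*

$$P(S\ne\Pi V)\le17\delta/a .$$

*Let $\sigma(j)$ be the coordinate that $\Pi$ sends to attribute $j$. Then, for every $j$,*

$$\mathbb E\,\mathrm{TV}\Big(\hat\phi\big(Z,V^{\oplus\sigma(j)}\big),\ \phi\big(C,S^{\oplus j}\big)\Big)\le\frac{5\sqrt{D_s\delta}}a .$$

Appendix A.5 contains the proof.

**Interpretation.** Up to the stated error, flipping one learned bit flips one true attribute and preserves the content and the other attributes. With a single attribute, as in sentiment reversal, the edit has no remaining ambiguity.

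**Discussion on assumptions.** The probabilities, positions and words of each attribute may all depend on the content. For this reason the dependence of $\Pi$ on content cannot be removed. Renaming the attributes separately for each content preserves both the assumptions and the law of $X$.

**Contrast with prior work.** Theorem 2 of Yan et al. identifies style as one block, consistently across contents, from fixed supports. Theorem 4 allows moving supports and separates the attributes, but does not align their names across contents.

### 4.4 Rate Plateaus for Identification without a Generative Model

The preceding assumptions concern a generator that we cannot observe. The next result assumes nothing about how $X$ was produced.

**Theorem 5.** *Let $X$ have any distribution on $\mathcal W^n$. Let $\beta>0$, $\eta\in(0,1]$ and $\lambda=2+\log(n|\mathcal W|/\eta)$. Let $R_1$ and $R_2$ be the rates of any ε-optimal VAEs at the weights $\beta/2$ and $2\lambda\beta$. If $Y$ and $Z$ are the codes of two ε-optimal VAEs at weight β, drawn independently given $X$, then*

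$$\max\big\{I(X;Y\mid Z),\ I(X;Z\mid Y)\big\}\le2(R_1-R_2)+11\varepsilon+\frac{2\eta}\beta .$$

Appendix A.6 contains the proof.

**Interpretation.** The left side measures what one code knows about the sentence that the other does not. If the rate barely falls between the two weights, all near-optimal runs learn nearly the same information, whatever their architectures. The rates are reported during training, although ε is not.

Relative sparsity is one source of such a plateau. At each weight covered by Theorem 1, the rate of an ε-optimal VAE is within $\tau\delta+\varepsilon$ of $H(C)$.

**Contrast with prior work.** Ostrovsky et al. (2006) showed that an elbow in the $k$-means cost makes near-optimal clusterings close to each other. Theorem 5 is a statement of this kind for arbitrary stochastic encoders under logarithmic loss.

## 5 A Procedure for Unsupervised Counterfactual Generation

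**Estimation.** Minimize the empirical loss on $N$ independent sentences over a finite class $\mathcal F$ of VAEs, such as networks with finite-precision weights. Suppose that the loss per sentence lies in $[0,B]$ and that $\mathcal F$ contains an $\varepsilon_0$-optimal VAE. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the result is ε-optimal for

$$\varepsilon=\varepsilon_0+\frac B\beta\sqrt{\frac{2\log(2|\mathcal F|/\alpha)}N}.$$

No two training sentences need to share a content.

**Style resampling.** Freeze the encoder and fit any conditional model $\Gamma(\cdot\mid z)$ of whole sentences, for example an autoregressive one. Given $X$, draw its code $Z$ and then draw $X'\sim\Gamma(\cdot\mid Z)$.

**Corollary 2.** *In the setting of Theorem 1(ii), suppose that $\mathbb E\,\mathrm{KL}\big(P(X\mid Z)\,\|\,\Gamma(\cdot\mid Z)\big)\le\varepsilon'$. Let $X^*=G(C,\tilde S^*)$, where $\tilde S^*$ is a fresh copy of $\tilde S$. Then the laws of $(X,X')$ and $(X,X^*)$ are within total variation distance $\sqrt{3\tau\delta/2+\varepsilon'}$.*

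Appendix A.2 contains the proof. The procedure thus produces approximate counterfactual pairs from unpaired, unlabeled data.

**Attribute intervention.** In the setting of Theorem 4, minimize $\mathcal J$, flip one coordinate of $V$, and sample from the second decoder.

## 6 Conclusion and limitations

When exogenous style variables are sparse and content is expressed redundantly in the token marginals, near-optimal factorized β-VAEs separate the two. For discrete content, the ratio $D/k$ is the optimal worst-case error exponent. For arbitrary data, a rate plateau guarantees that near-optimal codes agree.

We give no efficient algorithm for reaching a near-optimal solution, and we report no experiments. Restricted encoders and priors are covered only through their optimality gap. Content that affects few tokens, or appears only in interactions among tokens, falls outside our assumptions. So does dense style. We also do not align codes between domains.

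## A Appendix

### A.1 Basic inequalities

Let $Y$ be jointly distributed with $X$. Let $Z$ be the code of a VAE with finite loss, drawn independently of $Y$ given $X$. Write $\theta_i(Y)=P(X_i\mid Y)$ and $Q_i=P(X_i\mid Y,Z)$. Define

$$
\begin{aligned}
J_+&=I(X;Z\mid Y), & T_+&=\sum_i\mathbb E\,\mathrm{KL}\big(Q_i\,\|\,\theta_i(Y)\big)=\sum_iI(X_i;Z\mid Y),\\
J_-&=I(X;Y\mid Z), & T_-&=\sum_i\mathbb E\,\mathrm{KL}\big(Q_i\,\|\,\hat\theta_i(Z)\big)\ge\sum_iI(X_i;Y\mid Z),
\end{aligned}
$$

and $\mathcal E=\sum_i\mathbb E\,\rho\big(\theta_i(Y),\hat\theta_i(Z)\big)$. Conditional independence gives

$$I(Y;Z)=I(X;Y)-J_-=I(X;Z)-J_+ .\tag{1}$$

The **resampled code** $Z'$ is drawn from $P(Z\mid Y)$, independently of $X$ given $Y$. Thus $(Y,Z')$ has the same law as $(Y,Z)$.

**Lemma 1.** *We have $\mathcal L_\beta-L_\beta(Y)\ge T_--T_++\beta(J_+-J_-)$ and $T_++T_-\ge2\mathcal E$.*

*Proof.* The reconstruction term is

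$$F=\sum_iH(X_i\mid Y,Z)+T_-=\sum_iH(X_i\mid Y)-T_++T_- .$$

The rate satisfies $R\ge I(X;Z)=I(X;Y)+J_+-J_-$. This proves the first claim.

For the second, take laws $Q,p,p'$ and put $b=1-\rho(p,p')$. If $b>0$, then

$$\mathrm{KL}(Q\|p)+\mathrm{KL}(Q\|p')=2\,\mathrm{KL}\big(Q\,\|\,\sqrt{pp'}/b\big)-2\log b\ge2\rho(p,p').\tag{2}$$

If $b=0$, the left side is infinite. Apply (2) at each position. ∎

**Lemma 2** (Finner; Gavinsky et al.). *Under Assumption 1, with $Y=C$, we have $T_+\le kJ_+$.*

*Proof.* Condition on $C=c$ throughout. For $j\notin A$, independence gives $I(\tilde S_j;Z\mid\tilde S_A)=I(\tilde S_j;Z,\tilde S_A)$, which increases with $A$. By data processing and the chain rule,

$$I(X_i;Z)\le I\big(\tilde S_{A_i(c)};Z\big)\le\sum_{j\in A_i(c)}I\big(\tilde S_j;Z\mid\tilde S_1,\dots,\tilde S_{j-1}\big).$$

Summing over $i$ gives at most $kI(\tilde S;Z)=kI(X;Z)$. Now average over $c$. ∎

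Suppose $C$ is finite and $\beta\ge2k$, and put $\omega=(\mathcal L_\beta-L_\beta(C))/\beta$. Then $\beta J_+\ge2T_+$ and $J_-\le H(C\mid Z)$. Lemma 1 therefore gives

$$\omega\ge\frac{2\mathcal E}\beta-H(C\mid Z),\qquad \omega\ge\frac{J_+}2-H(C\mid Z).\tag{3}$$

Next, let $W$ be a variable that determines $Z$, and let $Y,Y'$ be independent and identically distributed given $W$. The distance $\rho$ is half a squared Euclidean distance between square roots, and the conditional mean minimizes squared error. Hence

$$\sum_i\mathbb E\,\rho\big(\theta_i(Y),\theta_i(Y')\big)\le2\mathcal E.\tag{4}$$

**Lemma 3.** *Let $Y,Y'\in[q]^d$ be independent and identically distributed given a variable $W$. If $t\ge4\log q+6$, then*

$$H(Y\mid W)\le\frac t2\,\mathbb E\,d_H(Y,Y')+dq\,e^{1-t}.$$

*Proof.* By subadditivity, it suffices to show $H(\nu)\le tg/2+qe^{1-t}$ for each law $\nu$ on $[q]$, where $g=1-\sum_b\nu_b^2$. Put $p=1-\max_b\nu_b$. Then $g\ge p$ and $g\ge2p(1-p)$. Fano's inequality gives $H(\nu)\le p\log(eq/p)$.

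If $p\le1/t$, then $tg/2\ge(t-1)p$. The maximum of $p\log(eq/p)-(t-1)p$ over $p>0$ is $qe^{1-t}$, which proves this case.

If $p>1/t$, then $H(\nu)\le p\log(eqt)\le tp/2\le tg/2$. The middle step uses $\log t\le t/4+0.39$ and the hypothesis on $t$. ∎

**Lemma 4** (see Birgé and Massart, 1998). *If $p\le Kp'$ pointwise, then $\mathrm{KL}(p\|p')\le2(2+\log K)\,\rho(p,p')$.*

*Proof.* Put $y=\sqrt{p/p'}$. After multiplying by $p'$ and summing, it suffices to show

$$2y^2\log y-y^2+1\le\big(2+2\max\{0,\log y\}\big)(y-1)^2 .$$

Consider the right side minus the left, which vanishes at $y=1$. On $(0,1]$ its derivative is $4(y-1-y\log y)\le0$. On $[1,\infty)$ it equals $3y^2-4y+1-2(2y-1)\log y$. This function has zero derivative at 1 and second derivative $6-4/y-2/y^2\ge0$. So the difference is nonnegative. ∎

### A.2 Proof of Theorem 1 and its corollaries

**Parts (i) and (ii).** Take any VAE with finite loss. Let $C'$ be an independent copy of $C$ given $Z$, and put $\gamma=\mathbb E\,d_H(C,C')$. By (4) and Assumption 2, $2\mathcal E\ge D\gamma$. So (3) gives

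$$\omega\ge\frac\tau2\gamma-H(C\mid Z).\tag{5}$$

Lemma 3 with $t=\tau-2$ gives

$$H(C\mid Z)\le\Big(\frac\tau2-1\Big)\gamma+\delta_0 .\tag{6}$$

Hence $\omega\ge\gamma-\delta_0\ge-\delta_0$, which proves (i).

If the VAE is ε-optimal, then $\omega\le\varepsilon$, so $\gamma\le\delta$. Let $\psi$ choose the most likely value of each coordinate given $Z$. Since $1-\max_b\nu_b\le1-\sum_b\nu_b^2$, its expected number of errors is at most $\gamma$. By (6), $H(C\mid Z)+\varepsilon\le\tau\delta/2$. The second inequality in (3) now gives $J_+\le\tau\delta$. This proves (ii).

We also verify the claim about rates in Section 4.4. Replacing the prior by the law of $Z$ cannot lower the loss by more than $\beta\varepsilon$, so $0\le R-I(X;Z)\le\varepsilon$. By (1), $I(X;Z)=H(C)-H(C\mid Z)+J_+$. Hence $|R-H(C)|\le\tau\delta+\varepsilon$.

**Part (iii).** Let $C$ be uniform on $\{\pm1\}^d$, and let $b$ be a large odd integer. Give each coordinate $l$ its own $b$ blocks of $k$ tokens. Every token of block $(l,j)$ equals $C_l\tilde S_{lj}$, where the $\tilde S_{lj}$ are independent signs with mean $\mu>0$. Assumption 1 holds.

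Choose $\mu$ so that $bk\big(1-\sqrt{1-\mu^2}\big)=D$. Then Assumption 2 holds with equality, and $b\mu^2\to2D/k$ as $b\to\infty$. The Bayes estimator of $C_l$ is the majority of its blocks. Its error is $P(\sum_j\tilde S_{lj}<0)$, which tends to $\Phi(-\sqrt{2D/k})$ by the Berry–Esseen theorem. ∎

**Corollary 1.** Take $\beta=2k$. By part (i) for the second model, its content is the code of a $d'qe^{3-D/k}$-optimal VAE. Apply part (ii) for the first model to that VAE. Then exchange the two models. ∎

**Corollary 2.** Let $Q=P(X\mid C,Z)$. Then

$$\mathbb E\,\mathrm{KL}\big(Q\,\|\,P(X\mid C)\big)=J_+,\qquad \mathbb E\,\mathrm{KL}\big(Q\,\|\,\Gamma(\cdot\mid Z)\big)\le J_-+\varepsilon' .$$

The distance between the two pair laws is at most $\mathbb E\,\mathrm{TV}\big(\Gamma(\cdot\mid Z),P(X\mid C)\big)$. By the triangle, Pinsker and Jensen inequalities, this is at most

$$\sqrt{J_+/2}+\sqrt{(J_-+\varepsilon')/2}\le\sqrt{J_++J_-+\varepsilon'}.$$

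Theorem 1 gives $J_++J_-\le3\tau\delta/2$. ∎

### A.3 Proof of Theorem 2

Let $B_i$ be the set of content coordinates that $X_i$ determines. Shearer's inequality states that if each coordinate lies in at least $D$ of the sets $B_i$, then $\sum_iH(C_{B_i})\ge DH(C)$ for every law of $C$. Applying it conditionally on $Z$ gives

$$T_-\ge\sum_iI(X_i;C\mid Z)\ge\sum_iH(C_{B_i}\mid Z)\ge D\,H(C\mid Z).$$

By Lemmas 1 and 2, every VAE therefore satisfies

$$\mathcal L_\beta-L_\beta(C)\ge(D-\beta)H(C\mid Z)+(\beta-k)J_+\ge0 .$$

This proves the bound and the optimality of $C$.

For $D=k$, let $X$ consist of $k$ copies of each of two independent fair bits. Either bit can be the content, with the other as style. ∎

### A.4 Proof of Theorem 3

Take $Y=C$. Put $v=\frac1d\mathbb E\|C-\mathbb E[C\mid Z]\|^2$ and $y=Dv/\beta$. If $C'$ is an independent copy of $C$ given $Z$, then $\mathbb E\|C-C'\|^2=2dv$.

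For a variable $W$ that is independent of $X$ given $C$, define

$$K(W)=\sum_i\mathbb E\,\mathrm{KL}\big(\theta_i(C)\,\|\,\mathbb E[\theta_i(C)\mid W]\big).$$

Then $L_\beta(W)\le\sum_iH(X_i\mid C)+K(W)+\beta I(C;W)$. We also have $\mathcal L_\beta\le L_\beta(W)+\beta\varepsilon$. Lemma 1 and (1) now give

$$T_--T_++\beta J_+\le K(W)+\beta\big[I(C;W)-I(C;Z)\big]+\beta\varepsilon .\tag{7}$$

Convexity of KL, the inequality $\mathrm{KL}\le\chi^2$ and Assumption 3 give

$$K(W)\le2\kappa D\,\mathbb E\big\|C-\mathbb E[C\mid W]\big\|^2 .$$

**Content error.** Take $W=(Z',C+\xi)$, where $\xi$ is independent centered Gaussian noise with variance $\beta/(4\kappa D)$ per coordinate. Then $K(W)\le\beta d/2$. By the capacity of the Gaussian channel and Jensen's inequality,

$$I(C;W)-I(C;Z)=I(C;C+\xi\mid Z')\le\frac d2\log(1+4\kappa y).$$

By Lemmas 1 and 2, the left side of (7) is at least $2\mathcal E$. By (4), this is at least $2Ddv=2\beta dy$. Hence

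$$2y\le\tfrac12+\tfrac12\log(1+4\kappa y)+\varepsilon/d .$$

Since $\log(1+4\kappa y)\le\log(2\kappa)+2y$, we obtain $y\le y_0$.

**Style leakage.** Taking $W=Z'$ in (7) and using Lemma 2 gives

$$(\beta-k)J_+\le K(Z')-T_-+\beta\varepsilon .\tag{8}$$

For fixed $i$, all the laws $\theta_i(c)$ have the same support, because their $\chi^2$ divergences are finite. On this support put $\theta_i=\theta_i(C)$, $\bar\theta_i=\mathbb E[\theta_i\mid Z]$ and $f_i=\log(\bar\theta_i/\theta_i)$. By Jensen's inequality,

$$\mathbb E\log\frac{Q_i(X_i)\,\bar\theta_i(X_i)}{\hat\theta_i(X_i\mid Z)\,\theta_i(X_i)}\ge-\log\mathbb E\sum_w\hat\theta_i(w\mid Z)\frac{\theta_i(w)}{\bar\theta_i(w)}\ge0 .$$

The last step follows by conditioning on $Z$. So $T_-\ge-\sum_i\mathbb E\langle Q_i,f_i\rangle$. Since $K(Z')=-\sum_i\mathbb E\langle\theta_i,f_i\rangle$, we get

$$K(Z')-T_-\le\sum_i\mathbb E\langle Q_i-\theta_i,f_i\rangle .$$

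Let $t\in(0,1]$. The variational formula for KL gives $t\langle Q_i,f_i\rangle\le\mathrm{KL}(Q_i\|\theta_i)+\log\langle\theta_i,e^{tf_i}\rangle$. Using $e^x\le1+x+\frac{x^2}2\max\{1,e^x\}$, we obtain

$$\langle Q_i-\theta_i,f_i\rangle\le\frac1t\,\mathrm{KL}(Q_i\|\theta_i)+\frac t2\sum_w\max\{\theta_i(w),\bar\theta_i(w)\}\,f_i(w)^2 .$$

For positive $x,x'$ we have $\log^2(x/x')\le(x-x')^2/(xx')$. The last sum is therefore at most $\chi^2(\theta_i\|\bar\theta_i)+\chi^2(\bar\theta_i\|\theta_i)$. By convexity of $\chi^2$ and Assumption 3, its expectation summed over $i$ is at most $2\kappa D\,\mathbb E\|C-C'\|^2=4\kappa\beta dy$.

Take $t=4k/\beta$ and use $T_+\le kJ_+$. This gives

$$K(Z')-T_-\le\beta J_+/4+8\kappa kdy .$$

Insert this in (8). Since $k\le\beta/4$ and $y\le y_0$, the claim follows. ∎

### A.5 Proof of Theorem 4

**Step 1: information bounds.** Generate each attribute and each token from its own uniform variable. Then Assumption 1 holds for $C$ with constant $k$. It also holds for $(C,S)$ in place of $C$, with constant 1. Put

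$$\omega_1=\frac{\mathcal L_\beta(Z)-L_\beta(C)}\beta,\qquad \omega_2=\frac{\mathcal L_2(Z,V)-L_2(C,S)}2 .$$

The encoder $P(C,S\mid X)$ with the true priors and decoders is admissible, so $\omega_1+\omega_2\le\varepsilon$.

Write $h=H(C\mid Z)$, $\delta_1=3dqe^{1-\tau/3}$ and $\delta_2=2me^{3-D_s}$. Inequality (5) and Lemma 3 with $t=\tau/3$ give $\omega_1\ge2h-\delta_1$.

Let $\mathcal E_2=\sum_i\mathbb E\,\rho\big(\phi_i(C,S),\hat\phi_i(Z,V)\big)$. Applying (3) to the second VAE gives

$$\omega_2\ge\mathcal E_2-H(C,S\mid Z,V)\ge\mathcal E_2-h-H(S\mid C,Z,V).$$

Let $S'$ be an independent copy of $S$ given $(C,Z,V)$. By (4) and Assumption 4, $D_s\,\mathbb E\,d_H(S,S')\le2\mathcal E_2$. Lemma 3 with alphabet size 2 and $t=D_s-2$ gives

$$H(S\mid C,Z,V)\le(1-2/D_s)\,\mathcal E_2+\delta_2 .$$

Thus $\omega_2\ge2\mathcal E_2/D_s-h-\delta_2$. Adding the bounds on $\omega_1$ and $\omega_2$ gives

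$$h+2\mathcal E_2/D_s\le\delta .\tag{9}$$

We also have $\omega_1\le\varepsilon+h+\delta_2$. So (3) gives $I(X;Z\mid C)\le2(\omega_1+h)\le6\delta$.

**Step 2: change of measure.** Draw $S^\circ$ from $P(S\mid C)$, independently of $Z$ given $C$. For any two laws, $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ pointwise. By (2), $\|\sqrt p-\sqrt{p'}\|^2$ is at most the KL divergence in either direction. Also $I(S;Z\mid C)\le6\delta$. Every function $f=f_{C,Z}$ with values in $[0,1]$ therefore satisfies

$$\mathbb Ef(S^\circ)\le2\,\mathbb Ef(S)+12\delta,\qquad \mathbb Ef(S)\le2\,\mathbb Ef(S^\circ)+12\delta .\tag{10}$$

**Step 3: matching coordinates to attributes.** Fix $(c,z)$ and $j$. For $i\in P_j(c)$, let $w_i$ be the value of $\rho$ between the two laws of token $i$. Let $\mathcal E_{2,i}$ be the conditional expectation of $\rho(\phi_i(C,S),\hat\phi_i(Z,V))$ given $(c,z)$. Choose $i\in P_j(c)$ with $w_i>0$ that minimizes $\mathcal E_{2,i}/w_i$. This ratio is at most $\sum_{i'\in P_j(c)}\mathcal E_{2,i'}/D_s$.

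Let $\Lambda_j(v)$ be the value of $s_j$ whose law at token $i$ is closest to $\hat\phi_i(z,v)$, with a fixed rule for ties. It depends only on coordinate $r(i,z)$ of $v$. Since $\sqrt\rho$ is a metric, the event $\Lambda_j(V)\ne S_j$ forces $\rho(\phi_i(c,S),\hat\phi_i(z,V))\ge w_i/4$. Markov's inequality, a union bound over $j$ and (9) give

$$P\big(\Lambda(V)\ne S\big)\le4\mathcal E_2/D_s\le2\delta .$$

Call $(c,z)$ bad if $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ is not a permutation of coordinates with flips. Then either some $\Lambda_j$ is constant, or some $\Lambda_j\oplus\Lambda_{j'}$ with $j\ne j'$ is constant. In both cases $S^\circ$ lies outside the range of $\Lambda$ with conditional probability at least $a$.

Apply (10) to the indicator of the complement of this range. This gives $aP(\text{bad})\le4\delta+12\delta$. Let $\Pi=\Lambda$ on good pairs, and let $\Pi$ be the identity on bad ones. Since $a\le1/2$,

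$$P(S\ne\Pi V)\le16\delta/a+2\delta\le17\delta/a .$$

**Step 4: the flip.** Put

$$f(s)=\min\Big\{1,\ \sum_i\rho\big(\phi_i(C,s),\hat\phi_i(Z,\Pi^{-1}s)\big)\Big\}.$$

By (9) and Step 3, $\mathbb Ef(S)\le D_s\delta/2+17\delta/a$. Flipping coordinate $j$ changes each conditional probability of $S^\circ$ by a factor of at most $1/a$. Using both inequalities in (10), we get

$$\mathbb Ef(S^{\oplus j})\le\frac2a\big(2\,\mathbb Ef(S)+12\delta\big)+12\delta\le\frac{(D_s+83)\,\delta}{a^2}.$$

On the event $S=\Pi V$, we have $\Pi^{-1}(S^{\oplus j})=V^{\oplus\sigma(j)}$. Also $\mathrm{TV}^2\le2\rho$, and $\rho$ is subadditive over products. The expected square of the total variation distance in the theorem is therefore at most

$$2\,\mathbb Ef(S^{\oplus j})+\frac{17\delta}a\le\frac{(2D_s+175)\,\delta}{a^2}\le\frac{18D_s\delta}{a^2}.$$

Jensen's inequality completes the proof. ∎

### A.6 Proof of Theorem 5

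Put $\beta_1=\beta/2$ and $\beta_2=2\lambda\beta$. For $j=1,2$, let

$$r_j=\frac{L_{\beta_j}(Y)-L^*_{\beta_j}}{\beta_j}\ge0 .$$

We compare $Y$ with a finer code at $\beta_1$ and with a coarser code at $\beta_2$.

**The finer code.** The pair $(Y,Z)$ satisfies $L_{\beta_1}(Y,Z)=L_{\beta_1}(Y)-T_++\beta_1J_+$. This is at least $L^*_{\beta_1}$, so

$$2T_+\le\beta(J_++r_1).$$

The VAE with code $Z$ is ε-optimal, so Lemma 1 gives $T_--T_+\le\beta(J_--J_++\varepsilon)$. Adding the two inequalities and using Lemma 1 again,

$$2\mathcal E\le T_++T_-\le\beta(J_-+r_1+\varepsilon).\tag{11}$$

**The coarser code.** By data processing and (1), the resampled code satisfies

$$I(X;Z')\le I(Y;Z)=I(X;Y)-J_- .$$

Decode it with $\tilde\theta_i=(1-\eta/n)\hat\theta_i+\eta/(n|\mathcal W|)$. Every law $p$ on $\mathcal W$ satisfies $p\le(n|\mathcal W|/\eta)\tilde\theta_i$ and $\rho(p,\tilde\theta_i)\le\rho(p,\hat\theta_i)+\eta/n$. Since $Z'$ is independent of $X$ given $Y$, Lemma 4 gives

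$$\sum_i\big[H(X_i\mid Z')-H(X_i\mid Y)\big]\le\sum_i\mathbb E\,\mathrm{KL}\big(\theta_i(Y)\,\|\,\tilde\theta_i(Z')\big)\le2\lambda(\mathcal E+\eta).$$

Hence

$$-\beta_2r_2\le L_{\beta_2}(Z')-L_{\beta_2}(Y)\le2\lambda(\mathcal E+\eta)-\beta_2J_- .$$

So $J_-\le r_2+(\mathcal E+\eta)/\beta$. Inserting (11) gives

$$J_-\le\varepsilon+r_1+2r_2+2\eta/\beta .\tag{12}$$

**From optimality gaps to rates.** Let $(F,R)$ be the reconstruction loss and rate of the VAE with code $Y$. Let $(F_j,R_j)$ be those of the given VAE at weight $\beta_j$. Since the first VAE is ε-optimal at β, we have $F-F_j\le\beta(R_j-R+\varepsilon)$. Since the other is ε-optimal at $\beta_j$,

$$r_j\le\frac{F-F_j}{\beta_j}+R-R_j+\varepsilon\le\Big(1-\frac\beta{\beta_j}\Big)(R-R_j)+\Big(1+\frac\beta{\beta_j}\Big)\varepsilon .$$

For $j=1$ this reads $r_1\le R_1-R+3\varepsilon$. For $j=2$, divide by $1-\beta/\beta_2$, which lies in $[3/4,1)$. Since $r_2\ge0$, this gives $r_2\le R-R_2+2\varepsilon$. Since $r_1\ge0$, inequality (12) now yields

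$$J_-\le\varepsilon+2(r_1+r_2)+\frac{2\eta}\beta\le2(R_1-R_2)+11\varepsilon+\frac{2\eta}\beta .$$

Exchanging $Y$ and $Z$ gives the same bound for $J_+$. ∎
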